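# The largest name-blind relaxation of safety for future-bounded metric first-order temporal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give future-bounded formulas of metric first-order temporal logic a table semantics in which each row has its own attributes. Among the fragments that ignore predicate names, we determine the largest one whose tables are always finite. It strictly contains the future-bounded safe fragment of Huerta y Munive, and membership in it is EXPSPACE-complete. We compute a polynomial bound on the number of rows, which is tight when no predicate occurs with both polarities, and we give a monitor for the fragment. Every future-bounded formula whose satisfying valuations always have some finite table is equivalent to a formula in our fragment, although this property itself is undecidable.

## 1 Introduction

Runtime monitors such as MonPoly [4] and Verimon [16] check a stream of time-stamped events against a specification in metric first-order temporal logic (MFOTL). They report the satisfying valuations as finite tables. Formulas like $\neg p(x)$ need not have such a table, so these monitors first run a static *safety* check.

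Huerta y Munive [11] relaxed this check by letting the attributes of a table vary over time. He proved in Isabelle/HOL that his fragment is strictly larger than its predecessors and is monitored correctly. It still rejects $r(x,y)\wedge(p(x)\,\mathsf S\,q(y))$, whose answers are all among the current $r$-events. It also rejects $\mathsf P_I(p(x)\wedge\mathsf H_J\,q(y))$ for $0\notin J$, which he leaves as future work. More rules could be added for such formulas. We ask where this process ends.

These checks are all *name-blind*: their verdict does not change when occurrences of predicate symbols are renamed independently of each other. Our main contribution (§3) concerns future-bounded formulas. We assign each of them a possibly infinite table at every time-point, and determine the largest name-blind fragment whose tables are always finite. We call its formulas *admissible*. Admissibility is EXPSPACE-complete. The analysis also yields the possible attribute sets and a polynomial bound on the number of rows, and both are exact when no predicate occurs with both polarities.

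Maximality refers to our table semantics, but three further results do not depend on that choice. First, we obtain the largest name-blind fragment whose formulas always have finitely many answers, and it is decidable. Second, every formula that always has *some* finite table can be rewritten into an admissible one in polynomial time. Third, for this last guarantee no largest decidable name-blind fragment exists. We also extend maximality and decidability to linear integer arithmetic.

The idea is that a name-blind check cannot exploit that two atoms share a predicate. It must therefore allow for the case where all negated atoms are true and the positive atoms hold on a large finite set. In that case there are only finitely many kinds of valuations. Only the time-stamps remain to be chosen, and a finite automaton can search through them.

We construct the checker and a monitor in §4, give examples in §5 and prove all results in §6. Unlike those of [11], our proofs are not machine-checked, and we have not implemented the algorithms.

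**Related work.** The closest maximality result is due to Van Gelder and Topor [18]. For first-order formulas without equality and without repeated predicate symbols, they show that evaluability coincides with domain independence. We treat finiteness, and we allow equality, metric temporal operators and varying attributes. The evaluable and safe-range [1] classes are name-blind and have finitely many answers, so our fragment contains them.

Other monitors avoid a safety check by using automata [4], binary decision diagrams [10] or partitioned decision trees [13]. Raszyk et al. [15] translate any first-order query into two safe ones, which detect whether its result on a given database is finite and, if so, compute it. Raszyk [14] extends this to MFOTL. Evaluating unrestricted formulas is thus already possible. These methods do not tell in advance whether a specification will produce a finite table on every trace, or what its worst-case size is. Those are the questions we address.

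We borrow several tools. Our table semantics adapts why-provenance [6] and its first-order extension [8], with variables as annotations. Our size bounds rest on those of Atserias, Grohe and Marx for joins [3]. Rows with wildcards and column equalities appear in the work of Grahne and Moallemi [9]. Our monitor combines such rows with the algebraic normal form of Boolean functions.

## 2 Metric First-Order Temporal Logic

Fix a countably infinite domain $\mathbb D$ and infinitely many predicate symbols of each arity. A term is a variable or a constant from $\mathbb D$. We use the syntax of [11] with named variables:

$$\alpha::=p(\bar t)\mid t=t\mid\neg\alpha\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\exists x.\,\alpha\mid\mathsf Y_I\alpha\mid\mathsf X_I\alpha\mid\alpha\,\mathsf S_I\,\alpha\mid\alpha\,\mathsf U_I\,\alpha\mid\alpha\,\mathsf T_I\,\alpha\mid\alpha\,\mathsf R_I\,\alpha .$$

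Here $I$ is a non-empty interval $[a,b]$ or $[a,\infty)$ of natural numbers written in binary. An omitted interval is $[0,\infty)$. **Throughout, all formulas are future-bounded**: the intervals of $\mathsf U$ and $\mathsf R$ are finite. This is the usual requirement for a verdict to be available after finitely many events.

We read $\beta\,\mathsf T_I\,\gamma$ as $\neg(\neg\beta\,\mathsf S_I\,\neg\gamma)$ and $\beta\,\mathsf R_I\,\gamma$ as $\neg(\neg\beta\,\mathsf U_I\,\neg\gamma)$. We write $\top$ for $c=c$, use $\bot$, $\to$ and $\forall$ as usual, and put $\mathsf P_I\beta=\top\,\mathsf S_I\,\beta$, $\mathsf F_I\beta=\top\,\mathsf U_I\,\beta$ and $\mathsf H_I\beta=\neg\mathsf P_I\neg\beta$.

A trace $\sigma$ consists of a non-decreasing, unbounded sequence $\tau$ of time-stamps in $\mathbb N$ and finite sets $\Gamma_0,\Gamma_1,\dots$ of events $p(\bar a)$. Its *gaps* are $\delta_i=\tau_i-\tau_{i-1}$ for $i>0$ and $\delta_0=\infty$. Let $I-\delta=\{n\in\mathbb N\mid n+\delta\in I\}$, where $\infty$ belongs to no interval.

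We state the standard semantics by unfolding $\alpha$ at time-point $i$ into a first-order formula $\alpha@i$, using the interval-shifting recurrences of [17]. The unfolding depends on $\tau$ but not on the events. Put $p(\bar t)@i=p_i(\bar t)$. An equality unfolds to itself, or to the logical constant $\top$ if its sides are identical. Unfolding commutes with $\neg,\wedge,\vee,\exists$. Writing $\langle c\rangle\varphi$ for $\varphi$ if $c$ holds and for $\bot$ otherwise, the remaining clauses are

$$\begin{aligned}
(\mathsf Y_I\beta)@i&=\langle\delta_i\in I\rangle\,\beta@(i-1),\qquad(\mathsf X_I\beta)@i=\langle\delta_{i+1}\in I\rangle\,\beta@(i+1),\\
(\beta\,\mathsf S_I\,\gamma)@i&=\langle0\in I\rangle\,\gamma@i\ \vee\ \langle I-\delta_i\ne\emptyset\rangle\big(\beta@i\wedge(\beta\,\mathsf S_{I-\delta_i}\,\gamma)@(i-1)\big),\\
(\beta\,\mathsf U_I\,\gamma)@i&=\langle0\in I\rangle\,\gamma@i\ \vee\ \langle I-\delta_{i+1}\ne\emptyset\rangle\big(\beta@i\wedge(\beta\,\mathsf U_{I-\delta_{i+1}}\,\gamma)@(i+1)\big).
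\end{aligned}\tag{1}$$

This recursion is well-founded. For $\mathsf U$, the reason is that $I$ is finite and $\tau$ is unbounded. We finally push all negations to the atoms, so $\alpha@i$ is built from literals, $\top$ and $\bot$ by $\wedge,\vee,\exists,\forall$.

Let $V$ be the set of all variables of the formula under consideration, with a dummy added if there are none. Let $k=|V|$, and let $C$ be the set of its constants. A valuation is a map $v:V\to\mathbb D$. The set $[\![\alpha]\!]_i$ consists of the valuations that satisfy $\alpha@i$ when $p_j(\bar a)$ means $p(\bar a)\in\Gamma_j$. Their restrictions to the free variables $\operatorname{fv}\alpha$ are the *answers* of $\alpha$ at $i$.

A *row* is a partial map $r$ from $V$ to $\mathbb D$, and its domain is its *attribute set*. Undefined entries correspond to Verimon's *None*. The *cylinder* $[r]$ is the set of valuations extending $r$. A *table* is a set of rows, and it *represents* the union of their cylinders. It is *uniform* if all its rows have the same attribute set.

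We call $\alpha$ *safe* if it is safe in the sense of [11], that is, if the family $\operatorname{ssfv}\alpha$ recalled in the Appendix is non-empty. For safe $\alpha$, the monitor of [11] outputs a finite uniform table representing $[\![\alpha]\!]_i$.

A *renaming* of a formula replaces each occurrence of a predicate symbol, independently, by any symbol of the same arity. A set of formulas is *name-blind* if it is closed under renaming. A formula is *unate* if no symbol occurs both under an even and under an odd number of negations. Every formula has a unate renaming, obtained by using each symbol once.

## 3 Maximal Relaxation of Safety

In [11], a formula has one set of dynamic free variables per time-point. We instead record, for each way in which a valuation satisfies the formula, the set of variables that it consults.

An *interpretation* $L$ is any set of ground literals $p_j(\bar a)$ and $\neg p_j(\bar a)$, which we regard as true. It need not be consistent. Equalities and their negations keep their usual meaning. We write $L_\sigma$ for the set of literals true in $\sigma$. For an unfolded formula $\varphi$, we define a family $\operatorname{dfv}_L(\varphi,v)$ of subsets of $V$. We use the notation $\mathcal A\uplus\mathcal B=\{X\cup Y\mid X\in\mathcal A,Y\in\mathcal B\}$ and $\mathcal A\ominus y=\{X\setminus\{y\}\mid X\in\mathcal A\}$.

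**Literals.** The family of a literal $\ell$ is $\{\operatorname{fv}\ell\}$ if $\ell$ is true under $L$ and $v$, and is empty otherwise. The family of $\top$ is $\{\emptyset\}$ and that of $\bot$ is empty.

**Conjunctions and disjunctions.** The family of $\varphi\wedge\psi$ is $\operatorname{dfv}_L(\varphi,v)\uplus\operatorname{dfv}_L(\psi,v)$. That of $\varphi\vee\psi$ is $\operatorname{dfv}_L(\varphi,v)\cup\operatorname{dfv}_L(\psi,v)$.

**Quantifiers.** With $\mathcal A_a=\operatorname{dfv}_L(\varphi,v[y\mapsto a])$, we put

$$\operatorname{dfv}_L(\exists y.\varphi,v)=\Big(\bigcup_{a\in\mathbb D}\mathcal A_a\Big)\ominus y,\qquad
\operatorname{dfv}_L(\forall y.\varphi,v)=\Big\{\bigcup_{a\in\mathbb D}X_a\ \Big|\ X_a\in\mathcal A_a\text{ for all }a\Big\}\ominus y .$$

**Tables.** We define

$$\operatorname{Tab}_L\varphi=\{v|_X\mid v\in\mathbb D^V,\ X\in\operatorname{dfv}_L(\varphi,v)\},\qquad\operatorname{Tab}_i\alpha=\operatorname{Tab}_{L_\sigma}(\alpha@i).$$

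The table $\operatorname{Tab}_i\alpha$ always represents $[\![\alpha]\!]_i$. Conjunction, disjunction and existential quantification act on tables as join, union and projection. If $\alpha$ has finitely many answers at $i$, then $\operatorname{Tab}_i\alpha$ is the set of these answers. We justify these facts after Lemma 6.

**Patterns.** A pattern describes a row and says which of its values may occur together in an event. Fix distinct values $d_1,\dots,d_k\notin C$ and a set $A_0$ of $2k$ further values outside $C$. A *pattern* is a pair $\pi=(r,\mathcal E)$ such that, for some $m\ge0$:

- $r$ is a row with $\operatorname{dom}r\subseteq\operatorname{fv}\alpha$ whose values outside $C$ are exactly $d_1,\dots,d_m$;
- $\mathcal E$ is a non-empty family of subsets of $\{1,\dots,m\}$ that is closed under subsets.

There are finitely many patterns. The values in $C\cup\{d_1,\dots,d_m\}$ are *named*. A *padding* is a finite set $A$ of at least $2k$ unnamed values. The interpretation $L(\pi,A)$ contains all negative literals. It contains a positive literal $p_j(\bar a)$ iff every entry of $\bar a$ is named or lies in $A$, and $\{l\mid d_l\text{ occurs in }\bar a\}\in\mathcal E$.

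We call $\pi$ *realisable* if $r\in\operatorname{Tab}_{L(\pi,A_0)}(\alpha@i)$ for some $\tau$ and $i$. Its *weight* is

$$w(\pi)=\sup\Big\{\sum_{l=1}^m y_l\ \Big|\ y_l\ge0\text{ for all }l,\ \sum_{l\in E}y_l\le1\text{ for all }E\in\mathcal E\Big\}.$$

The weight is infinite if some $l$ lies in no member of $\mathcal E$, and rational otherwise.

**Admissibility.** Let $\operatorname{attr}\alpha$ be the family of the sets $\operatorname{dom}r$ over all realisable patterns. Let $\rho(\alpha)$ be the largest weight of a realisable pattern, or $0$ if there is none. We call $\alpha$ *admissible* if $\rho(\alpha)<\infty$. Since $L(\pi,A_0)$ treats all predicate symbols alike, these notions are invariant under renaming.

Below, "always" means on every trace and at every time-point.

**Theorem 1.** *Let $\alpha$ be a future-bounded formula.*

1. *Every row of $\operatorname{Tab}_i\alpha$ has its attribute set in $\operatorname{attr}\alpha$. If $\alpha$ is admissible, then always $|\operatorname{Tab}_i\alpha|\le c\,(N+1)^{\rho(\alpha)}$. Here $c$ depends only on $\alpha$, and $N$ is the number of distinct events at the time-points mentioned in $\alpha@i$.*
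2. *Let $\alpha$ be unate. Then every member of $\operatorname{attr}\alpha$ is the attribute set of a row of some $\operatorname{Tab}_i\alpha$. If $\alpha$ is not admissible, some $\operatorname{Tab}_i\alpha$ is infinite. If $\alpha$ is admissible and $\operatorname{attr}\alpha\ne\emptyset$, the largest table on traces with at most $N$ distinct events has $\Theta(N^{\rho(\alpha)})$ rows.*
3. *The admissible formulas are the largest name-blind set of formulas whose tables $\operatorname{Tab}_i$ are always finite. Those that also satisfy $\operatorname{attr}\alpha\subseteq\{\operatorname{fv}\alpha\}$ are the largest name-blind set of formulas that always have finitely many answers.*
4. *Both $\operatorname{attr}\alpha$ and $\rho(\alpha)$ are computable in exponential space. Admissibility is EXPSPACE-complete.*

The gain over [11] is both syntactic and semantic.

**Theorem 2.** *Every future-bounded safe formula is admissible. Some admissible formula that always has finitely many answers is not safe. Some admissible formula is not equivalent to any safe formula.*

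A set $[\![\alpha]\!]_i$ may have a finite table although $\operatorname{Tab}_i\alpha$ is infinite, as for $\neg p(x)\vee\top$. Call $\alpha$ *tabular* if $[\![\alpha]\!]_i$ is always represented by some finite table, and *uniformly tabular* if that table can always be chosen uniform. The next result shows that admissibility loses no tabular specification, and that no effective check can be exact for these two notions.

**Theorem 3.**

1. *From a future-bounded formula $\alpha$ one can compute in polynomial time an admissible formula that is equivalent to $\alpha$ if $\alpha$ is tabular.*
2. *No recursively enumerable set of tabular formulas contains every formula all of whose renamings are uniformly tabular. Hence there is no largest decidable name-blind set of tabular formulas, nor of uniformly tabular formulas.*

Extending the relaxation to arithmetic terms is another problem left open in [11]. We settle its static part in the linear case. The new atoms are treated like all other literals.

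**Theorem 4.** *Let $\mathbb D=\mathbb Z$, and allow linear equations and inequalities with integer coefficients as atoms. Then the largest name-blind set of future-bounded formulas whose tables $\operatorname{Tab}_i$ are always finite is decidable.*

## 4 Construction of the Checker and the Monitor

Let $\operatorname{cl}\alpha$ consist of the subformulas of $\alpha$ and the formulas obtained from them by replacing the interval $I$ of an outermost $\mathsf S$ or $\mathsf U$ with a non-empty $I-\delta$. Let $B$ be the largest finite interval endpoint in $\alpha$, or $0$ if there is none. Then $\operatorname{cl}\alpha$ has $O(|\alpha|(B+1))$ members.

**Types.** Fix a pattern $\pi=(r,\mathcal E)$ and a padding $A$. The *type* of a valuation records which variables have equal values, which have which named value, and which have a value in $A$. There are at most $(|C|+3k)^k$ types.

For $v$ of type $\kappa$, let $\mu(\kappa,y,\kappa')$ be the number of $a$ such that $v[y\mapsto a]$ has type $\kappa'$, capped at $k$. Lemma 7 shows that this number depends neither on $v$ nor on $A$. It also shows that $\operatorname{dfv}_{L(\pi,A)}(\varphi,v)$ depends only on $\varphi$ and $\kappa$, and that

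$$\begin{aligned}
\operatorname{dfv}(\exists y.\varphi,\kappa)&=\Big(\bigcup_{\kappa':\,\mu(\kappa,y,\kappa')>0}\operatorname{dfv}(\varphi,\kappa')\Big)\ominus y,\\
\operatorname{dfv}(\forall y.\varphi,\kappa)&=\Big(\biguplus_{\kappa'}\operatorname{dfv}(\varphi,\kappa')^{\mu(\kappa,y,\kappa')}\Big)\ominus y .
\end{aligned}\tag{2}$$

Here $\mathcal A^n$ is the $n$-fold $\uplus$-product of $\mathcal A$, with $\mathcal A^0=\{\emptyset\}$.

**The checker.** A *label* $s$ assigns a family of subsets of $V$ to each pair $(\beta,\kappa)$ and $(\neg\beta,\kappa)$, where $\beta\in\operatorname{cl}\alpha$ and $\kappa$ is a type. The intended label at $i$ is $s_i(\beta,\kappa)=\operatorname{dfv}(\beta@i,\kappa)$. The clauses of §3, equations (2), and equations (1) with their De Morgan duals express each entry of $s_i$ through $\delta_i$, $\delta_{i+1}$ and entries of $s_{i-1},s_i,s_{i+1}$. We call these the *local equations*.

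To test realisability of $\pi$, the checker tests a Büchi automaton for non-emptiness.

- A state is a tuple $(\delta_i,\delta_{i+1},s_{i-1},s_i,s_{i+1})$ satisfying the local equations, together with a flag.
- The first gap of an initial state is $\infty$, so $s_{-1}$ is never consulted. All other gaps lie in $\{0,\dots,B+1\}$.
- A transition shifts the tuple by one time-point.
- The flag is set from the first state with $\operatorname{dom}r\in s_i(\alpha,\kappa_r)$ onwards, where $\kappa_r$ is the type of a fixed valuation extending $r$.
- A state is accepting if its flag is set and $\delta_{i+1}>0$.

**The monitor.** Subformulas of an admissible formula need not have finite tables, so the monitor uses a more general format internally. A *flat* is a non-empty set of valuations defined by equations $x=a$ and $x=y$. It is stored as a row together with a partition of the remaining variables into blocks of equal ones. Cylinders are the flats whose blocks are singletons.

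A *parity table* is a finite set $T$ of flats. It *denotes* the set of valuations that lie in an odd number of its members. Let $T+T'$ be the symmetric difference. Let $TT'$ be the set of flats that equal $F\cap F'$ for an odd number of pairs $(F,F')\in T\times T'$, and let $\mathbf 1=\{\mathbb D^V\}$.

The parity table of $p(\bar t)$ consists of the pairwise disjoint cylinders of the matching events. That of an equality has at most one flat. The connectives are evaluated by

$$\neg T=\mathbf 1+T,\qquad T\wedge T'=TT',\qquad T\vee T'=T+T'+TT',\qquad\exists y.\,T=T^\circ\vee\bigvee_t T[t/y].$$

Here $T^\circ$ consists of the flats of $T$ that do not constrain $y$. The term $t$ ranges over the variables other than $y$ and the values in column $y$ of $T$. The table $T[t/y]$ is the sum of the non-empty sets obtained by substituting $t$ for $y$ in the equations of each flat. This is the case distinction of Hull and Su [12].

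For each $\beta\in\operatorname{cl}\alpha$ and each $j$, the monitor computes the parity table of $\beta$ at $j$ by these operations and (1), as soon as the required operands and time-stamps are available. It discards the tables for $j$ once those for $j-1$, $j$ and $j+1$ are complete. Its output for $i$ consists of the inclusion-maximal flats in the parity table of $\alpha$ at $i$.

**Theorem 5.** *Let $\alpha$ be future-bounded and tabular, for instance admissible. For every trace and every $i$, the monitor outputs, after a finite prefix, the least finite table representing $[\![\alpha]\!]_i$. For admissible $\alpha$ this is a subset of $\operatorname{Tab}_i\alpha$. For safe $\alpha$ it is the table output by the monitor of [11]. For fixed $\alpha$, the amortised time per time-point is polynomial in the number of values seen.*

The upper bound of Theorem 1 therefore applies to the output. The lower bound is about $\operatorname{Tab}_i\alpha$. It applies to the output when $\operatorname{attr}\alpha=\{\operatorname{fv}\alpha\}$, since the two tables then coincide.

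## 5 Monitoring Examples

None of the following formulas is safe.

**Past alarms (historically below once).** Consider
$$\mathsf P_{[0,60]}\big(\mathit{alarm}(x)\wedge\mathsf H_{[1,5]}\,\mathit{offline}(y)\big).$$
It pairs recent alarms with the devices that were offline just before them. Its unfolding is a positive combination of atoms, so it is admissible. The attribute sets are $\{x\}$, which arises when the inner window is empty, and $\{x,y\}$. The exponent is $2$.

**Circular payments (conjuncts that bound each other).** Consider
$$\big(\neg\mathit{audit}(z)\,\mathsf S\,\mathit{pay}(x,y)\big)\wedge\big(\neg\mathit{audit}(x)\,\mathsf S\,\mathit{pay}(y,z)\big)\wedge\big(\neg\mathit{audit}(y)\,\mathsf S\,\mathit{pay}(z,x)\big).$$
None of the three conjuncts is tabular. Yet every answer is a triangle of past payments, and without audits every such triangle is an answer. The formula is admissible with exponent $3/2$.

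**Product reviews (vacuous quantification).** A temporal variant of an example from [15] is
$$\mathit{brand}(b)\wedge\forall z.\,\big(\mathit{sells}(b,z)\to\mathsf P_{[0,30]}\,\mathit{review}(z,u)\big).$$
A brand without products yields infinitely many answers. The formula is nevertheless admissible, with attribute sets $\{b\}$ and $\{b,u\}$. The monitor reports such a brand in a single row with *None* in column $u$.

**Heartbeats (dependence on time-stamps).** Consider
$$\mathsf Y_{[1,n]}\top\wedge\mathsf H_{[1,5]}\,\mathit{alive}(x)\wedge\neg\mathit{ack}(x).$$
If $n\le5$, the previous time-point lies in the window of $\mathsf H$, which bounds $x$. If $n\ge6$, a gap of $6$ empties the window and the table is infinite. So the formula is admissible exactly when $n\le5$.

## 6 Correctness

We begin with two lemmas on dynamic free variables. A ground literal is *relevant* for $\varphi$ if its symbol $p_j$ occurs in $\varphi$ with the same sign.

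**Lemma 6.**

1. *Every member of $\operatorname{dfv}_L(\varphi,v)$ is a subset of $\operatorname{fv}\varphi$. Moreover, $\operatorname{dfv}_{L_\sigma}(\alpha@i,v)\neq\emptyset$ iff $v\in[\![\alpha]\!]_i$.*
2. *If $X\in\operatorname{dfv}_L(\varphi,v)$ and $v'|_X=v|_X$, then $X\in\operatorname{dfv}_L(\varphi,v')$.*
3. *Let $g$ be a permutation of $\mathbb D$ that fixes $C$ pointwise and maps the relevant literals of $L$ into $L'$. Then $\operatorname{dfv}_L(\varphi,v)\subseteq\operatorname{dfv}_{L'}(\varphi,g\circ v)$.*

*Proof.* Each part is an induction on the unfolded formula. For part 1, a union of families is non-empty iff one of them is, while the families for $\wedge$ and $\forall$ are non-empty iff all their constituents are.

For part 2, the truth of a literal depends only on its variables. In the Boolean cases, the sets from which $X$ was formed are subsets of $X$. In the quantifier cases they are subsets of $X\cup\{y\}$, on which $v[y\mapsto a]$ and $v'[y\mapsto a]$ agree. By induction, the same sets are available for $v'$.

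For part 3, the claim holds for literals by the assumptions on $g$, and all clauses are monotone. For quantifiers we use $g\circ(v[y\mapsto a])=(g\circ v)[y\mapsto g(a)]$ and the bijectivity of $g$. ∎

By parts 1 and 2, $\operatorname{Tab}_i\alpha$ represents $[\![\alpha]\!]_i$. By part 2, the table of a conjunction consists of the unions of compatible rows of its conjuncts. The claims about union and projection follow directly from the definition. A row that omits a free variable yields infinitely many answers. So if there are finitely many answers, they are exactly the rows.

**Lemma 7.** *Fix a pattern $\pi$. The numbers $\mu(\kappa,y,\kappa')$ are well defined and independent of the padding. The family $\operatorname{dfv}_{L(\pi,A)}(\varphi,v)$ is determined by $\varphi$ and the type of $v$, independently of the padding, and (2) holds.*

*Proof.* The possible values $a$ for $y$ fall into classes, one for each type that $v[y\mapsto a]$ can have. Each named value and each value of another variable forms a singleton class. The remaining values of $A$ form a class of size at least $2k-(k-1)>k$. All other values form an infinite class. The type of $v$ determines which types arise and which kind of class belongs to each. This proves the first claim.

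The truth of a literal in $L(\pi,A)$ is determined by the type, and we continue by induction. Only $\forall$ needs comment. A union of any non-empty collection of subsets of $V$ is a union of $k$ of them, with repetitions allowed. So choosing a member of $\mathcal A$ for each value in a class of size at least $k$ produces exactly the unions in $\mathcal A^k$. This gives (2). ∎

**Proof of Theorem 1(1).** Let $\mathcal N$ be the set of events that use a symbol of $\alpha$ and occur at a time-point mentioned in $\alpha@i$. Take $r'\in\operatorname{Tab}_i\alpha$, and list its distinct values outside $C$ as $a_1,\dots,a_m$. Let $\mathcal E$ consist of $\emptyset$ and the sets $E$ such that one event of $\mathcal N$ contains all $a_l$ with $l\in E$. Choose a permutation $g$ that fixes $C$ pointwise and has $g(a_l)=d_l$. Put $r=g\circ r'$ and $\pi=(r,\mathcal E)$.

Choose a padding $A$ that contains the $g$-images of all values in $\mathcal N$ outside $C\cup\{a_1,\dots,a_m\}$. Then $g$ maps the relevant literals of $L_\sigma$ into $L(\pi,A)$. By Lemma 6(3), $r\in\operatorname{Tab}_{L(\pi,A)}(\alpha@i)$. Extend $r$ to a valuation using unnamed values outside $A\cup A_0$. Its type is the same for both paddings, so Lemmas 6(2) and 7 show that $\pi$ is realisable. In particular, $\operatorname{dom}r'\in\operatorname{attr}\alpha$.

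Now let $\alpha$ be admissible. We count the rows $r'$ that give one pattern $\pi$. Each is determined by $(a_1,\dots,a_m)$, so there is only one if $m=0$. Otherwise let $s\ge1$ bound the arities in $\alpha$. For non-empty $E\in\mathcal E$, the tuple $(a_l)_{l\in E}$ lies in the relation $R_E$ of all $E$-tuples whose entries occur in a common event of $\mathcal N$. We have $|R_E|\le s^kN$.

We use [3, Lemma 2]: if numbers $x_E\ge0$ satisfy $\sum_{E\ni l}x_E\ge1$ for every $l$, then the join of the $R_E$ has at most $\prod_E|R_E|^{x_E}$ tuples. As $w(\pi)$ is finite, linear programming duality provides such numbers with sum $w(\pi)$. Hence at most $(s^k(N+1))^{\rho(\alpha)}$ rows give $\pi$. Summing over the finitely many patterns proves the bound. ∎

**Proof of Theorem 1(2).** We adapt the product construction of [3, Lemma 4]. Let $\pi=(r,\mathcal E)$ be realisable at $\tau$ and $i$. Choose non-empty, pairwise disjoint sets $Z_1,\dots,Z_m\subseteq\mathbb D\setminus(C\cup A_0)$. Consider all maps $h$ that fix $C\cup A_0$ pointwise and send each $d_l$, for $l\le m$, into $Z_l$.

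Let $\Gamma$ consist of all events $p(h(\bar a))$, where $p$ occurs positively in $\alpha$ and $p_0(\bar a)\in L(\pi,A_0)$. Such an event is determined by $p$, by $\bar a$, and by the values $h(d_l)$ for $l$ in one member of $\mathcal E$. Thus, for a constant $c_0\ge1$,

$$|\Gamma|\le c_0\max_{E\in\mathcal E}\prod_{l\in E}|Z_l| .\tag{3}$$

Whenever $\Gamma$ is finite, let $\sigma$ have time-stamps $\tau$ and the events $\Gamma$ at every time-point. Each $h$ is a finite injection and extends to a permutation. This permutation maps the relevant literals of $L(\pi,A_0)$ into $L_\sigma$. For positive literals this holds by construction. For negative ones it holds because $\alpha$ is unate, so their symbols do not occur in $\Gamma$. By Lemma 6(3), $h\circ r\in\operatorname{Tab}_i\alpha$. We obtain $\prod_l|Z_l|$ distinct rows with attribute set $\operatorname{dom}r$.

Taking singletons proves the first claim. If $w(\pi)=\infty$, choose an $l$ that lies in no member of $\mathcal E$, make $Z_l$ infinite and make the other sets singletons. Then $\Gamma$ is finite by (3), while the table is infinite.

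For the last claim, choose $\pi$ of weight $\rho(\alpha)$, an optimal solution $(y_l)$, and $|Z_l|=\lceil M^{y_l}\rceil$ for $M\ge1$. There are at most $c_02^kM$ events and at least $M^{\rho(\alpha)}$ rows. Taking $M=N/(c_02^k)$ gives the lower bound, and part 1 gives the upper bound. ∎

**Proof of Theorem 1(3).** Both sets are name-blind, and part 1 shows that they give the stated guarantees. Conversely, let $\alpha$ belong to a name-blind set whose tables are always finite. A unate renaming $\alpha'$ of $\alpha$ belongs to the same set, so it is admissible by part 2. Hence $\alpha$ is admissible.

If the set guarantees finitely many answers, then the tables of $\alpha'$ are finite and all their rows have attribute set $\operatorname{fv}\alpha$. Part 2 then also gives $\operatorname{attr}\alpha=\operatorname{attr}\alpha'\subseteq\{\operatorname{fv}\alpha\}$. ∎

**Proof of Theorem 1(4).** Replacing finite gaps above $B$ by $B+1$ changes no unfolding. So if $\pi$ is realisable, the intended labels form an accepting run of the automaton in §4. Conversely, an accepting run has infinitely many positive gaps and thus defines a valid sequence $\tau$. By induction along the well-founded recursion that defines the unfolding, the local equations force its labels to be the intended ones. The flag then witnesses realisability.

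A state has exponentially many bits, and the local equations can be checked in exponential space. We can therefore guess a reachable accepting cycle in exponential space, and Savitch's theorem removes the nondeterminism. Patterns and their linear programs have at most exponential size, so we can process them one after another.

For hardness, we use binary intervals to compare successive configurations, as in [2], but store the computation in the time-stamps. Fix a deterministic one-tape machine that decides an EXPSPACE-complete language in exponential space. Write its run on an input of length $n$ as a word $w_1w_2\dots=\#K_0\#K_1\dots$ over $\{1,\dots,m\}$. All configurations have length $W-1$, where $W$ has polynomially many bits, and a halting configuration repeats forever. There is a fixed function $f$ with $w_j=f(w_{j-W-1},w_{j-W},w_{j-W+1})$ for $j\ge W+2$. The range $[1,W+1]$ splits into $O(n)$ known intervals on which $w$ is constant.

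Put $\lambda=2m+1$, and write a number for the interval containing only that number. Define
$$\mathit{sym}_a=\mathsf Y_{\lambda-a}\mathsf Y_a\top,\qquad\mathit{end}=\bigvee_{a=1}^m\mathit{sym}_a,\qquad\mathit{first}=\neg\mathsf Y\top .$$
Let $\theta$ be the conjunction of the following formulas:

- $\mathit{end}\wedge\mathsf H(\mathit{end}\to\mathsf Y\mathsf Y(\mathit{end}\vee\mathit{first}))$;
- $\mathsf H(\mathit{end}\wedge\mathsf P_{[\lambda j,\lambda j']}\mathit{first}\to\mathit{sym}_a)$ for each of the above intervals $[j,j']$, where $a$ is its letter;
- $\mathsf H(\mathit{end}\wedge\mathsf P_{\lambda(W+1)}\mathit{sym}_a\wedge\mathsf P_{\lambda W}\mathit{sym}_b\wedge\mathsf P_{\lambda(W-1)}\mathit{sym}_c\to\mathit{sym}_{f(a,b,c)})$ for all letters $a,b,c$;
- $\mathsf P\bigvee_a\mathit{sym}_a$, where $a$ ranges over the letters that carry the accepting state.

The first item holds at $i$ iff $i=2\ell>0$ and the gaps up to $i$ are $a_1,\lambda-a_1,\dots,a_\ell,\lambda-a_\ell$ for some letters $a_j$. In that case $\tau_{2j}-\tau_0=\lambda j$, and up to $i$ the formula $\mathit{end}$ holds exactly at the positive even time-points. The next two items then say that $a_1\dots a_\ell$ is a prefix of $w$. Hence $\theta$ is satisfiable iff the machine accepts.

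The formula $\theta\wedge\neg q(x)$ is unate and has polynomial size. Its table is infinite where $\theta$ holds and empty elsewhere. By parts 1 and 2, it is admissible iff the machine rejects. As EXPSPACE is closed under complement, hardness follows. ∎

**Proof of Theorem 2.** For safe $\alpha$, put $\operatorname{core}\alpha=\bigcap\operatorname{ssfv}\alpha$. We show by induction that $\operatorname{Tab}_i\alpha$ is always finite and that the attribute set of each row contains $\operatorname{core}\alpha$. Both claims hold whenever $\alpha$ has finitely many answers. We follow the cases of the Appendix.

- *Atoms and negations.* These have finitely many answers, since a safe negation is closed or unsatisfiable.
- *Conjunctions $\beta\wedge\gamma$.* In case (a) we join two finite tables, and the core is $\operatorname{core}\beta\cup\operatorname{core}\gamma$. In case (b), $\operatorname{fv}\beta$ belongs to $\operatorname{ssfv}\beta$ and contains all its other members. So, without loss of generality, $x\in\operatorname{core}\beta$ and $y\notin\operatorname{fv}\beta$. Each row $r$ of $\beta$ is extended by $y\mapsto r(x)$, and the core gains $y$. In case (c), $\operatorname{fv}\gamma\subseteq\operatorname{core}\beta$, so the join is a subset of $\operatorname{Tab}_i\beta$.
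- *Disjunctions and quantifiers.* A disjunction unites the tables and intersects the cores. A quantifier deletes its variable from both.
- *Previous and next.* The table is empty or is a table of the operand.
- *Since and until, and the dual operators with $0\in I$.* The right operand $\gamma$ contains all free variables and has $\operatorname{ssfv}\gamma=\{\operatorname{fv}\gamma\}$. By induction it always has finitely many answers. Each answer of $\alpha$ at $i$ is an answer of $\gamma$ at one of finitely many time-points. For the dual operators that time-point is $i$.
- *Dual operators with $0\notin I$.* Both operands are safe and the core is empty. The unfolding is a finite combination of $\top$ and unfoldings of the operands by $\wedge$ and $\vee$. Its table is therefore finite.

The safe formulas form a name-blind set, so they are admissible by Theorem 1(3).

Every renaming of $r(x,y)\wedge(p(x)\,\mathsf S\,q(y))$ has finitely many answers, so this formula is admissible. It is not safe, because $\{x\}\not\subseteq\{y\}$. Finally, $p(x)\vee q(y)$ is admissible. When $p$ and $q$ each hold of one value, a uniform table for it needs both attributes and hence infinitely many rows. So it is not equivalent to a safe formula. ∎

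**Proof of Theorem 5.** The Boolean operations on parity tables are correct by arithmetic modulo $2$ on indicator functions. For $\exists y$, fix $v$ and $a$. If $a$ is the value under $v$ of one of the listed terms $t$, then $v[y\mapsto a]$ is in the denotation of $T$ iff $v$ is in that of $T[t/y]$. Other values $a$ exist, and for them $v[y\mapsto a]$ lies in no flat of $T$ that constrains $y$. It is then in the denotation of $T$ iff $v$ is in that of $T^\circ$. Since (1) is well-founded, the monitor obtains a parity table denoting $[\![\alpha]\!]_i$ after a finite prefix.

Next, distinct parity tables $T$ and $T'$ denote distinct sets. Take a maximal flat $F$ in $T+T'$. Choose $v\in F$ by giving the blocks of $F$ distinct values that occur nowhere in $T+T'$. Any equation of a flat in $T+T'$ that $v$ satisfies holds throughout $F$. By maximality, $v$ lies in no other flat of $T+T'$, so it separates the two denotations.

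Now take any finite table representing $[\![\alpha]\!]_i$, and delete the rows that properly extend another row. The cylinders $F_1,\dots,F_n$ of the remaining rows are pairwise incomparable. By uniqueness, the monitor's parity table is

$$\mathbf 1+\prod_{j=1}^n\big(\mathbf 1+\{F_j\}\big)=\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}\Big\{\bigcap_{j\in J}F_j\Big\},$$

where empty intersections are omitted. The flat $F_j$ arises only from $J=\{j\}$, and every term is contained in some $F_j$. So the output is exactly $F_1,\dots,F_n$. It represents $[\![\alpha]\!]_i$ and is contained in every finite table that does. From a uniform table no row is deleted, which proves the claim about safe formulas.

No operation introduces a new value. If $C$ and the events read contain $d$ values, each parity table has at most $(d+k)^k$ flats. For fixed $\alpha$, each operation thus takes time polynomial in $d$, and a constant number of tables is computed per time-point. ∎

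**Proof of Theorem 3(1).** Let $\mathit{act}_0(x)$ be the disjunction of the equalities $x=c$ for $c\in C$ and of the formulas $\mathsf P\,\exists\bar z\bar z'.\,p(\bar z,x,\bar z')$ for every symbol $p$ of $\alpha$ and every argument position. Put $\mathit{act}_{n+1}(x)=\mathsf F_{[0,B]}\mathsf X\,\mathit{act}_n(x)$ and $h(i)=1+\max\{j\mid\tau_j\le\tau_i+B\}$.

At $i$, the formula $\mathit{act}_n$ holds of the constants and of all values in events with these symbols up to time-point $h^n(i)$. Let $\mathit{act}=\mathit{act}_n$, where $n$ is the nesting depth of temporal operators in $\alpha$. Then $\alpha@i$ mentions no time-point beyond $h^n(i)$. The operations on parity tables introduce no values. So, for tabular $\alpha$, every value in the least table for $[\![\alpha]\!]_i$ satisfies $\mathit{act}$ at $i$.

Let $x_1,\dots,x_m$ be the free variables of $\alpha$, and let $c$ be a constant. Using fresh variables, define $\alpha'$ as

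$$\exists\bar b\bar z.\ \bigwedge_l\big(b_l\ne c\vee(\mathit{act}(x_l)\wedge z_l=x_l)\big)\ \wedge\ \forall\bar y.\Big(\bigwedge_l(b_l\ne c\vee y_l=z_l)\to\alpha[\bar y/\bar x]\Big).$$

A valuation $v$ satisfies $\alpha'$ iff, for some $X\subseteq\operatorname{fv}\alpha$, all values of $v|_X$ satisfy $\mathit{act}$ and $[v|_X]\subseteq[\![\alpha]\!]_i$. This implies $\alpha$. For tabular $\alpha$, the least table gives the converse.

In any renaming of $\alpha'$, the variable $x_l$ occurs only in the subformula that comes from $\mathit{act}(x_l)\wedge z_l=x_l$. A row with attribute $x_l$ therefore assigns it a value satisfying a renaming of $\mathit{act}$, and there are finitely many such values. So all renamings have finite tables, and $\alpha'$ is admissible by Theorem 1(3). ∎

**Proof of Theorem 3(2).** By Trakhtenbrot's theorem [5], the first-order sentences over one binary symbol $e$ that have no finite model are not recursively enumerable. Take such a sentence $\varphi$, with or without a finite model, in negation normal form.

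Relativise its existential quantifiers to a unary symbol $u^+$ and its universal quantifiers to $u^-$. Replace positive occurrences of $e$ by $e^+$ and negative ones by $e^-$. Let $\theta_1$ be the conjunction of the result with $\exists y.\,u^+(y)$. Put

$$\theta_2=\exists y.\,\big(u^+(y)\wedge\neg u^-(y)\big)\vee\exists yz.\,\big(e^+(y,z)\wedge\neg e^-(y,z)\big),\qquad\alpha=\theta_2\vee(\theta_1\wedge\neg q(x)).$$

The formula $\alpha$ is unate. Suppose that $\theta_1\wedge\neg\theta_2$ holds. Then $u^+\subseteq u^-$ and $e^+\subseteq e^-$, and $\theta_1$ stays true if we shrink $u^-$ to $u^+$ and $e^-$ to $e^+$. So $e^+$ restricted to $u^+$ is a finite model of $\varphi$. Conversely, a finite model yields events that satisfy $\theta_1\wedge\neg\theta_2$.

If $\varphi$ has no finite model, then $\alpha$ is equivalent to the sentence $\theta_2$ and is uniformly tabular. Otherwise $[\![\alpha]\!]_i=\{v\mid v(x)\ne a\}$ on some trace, so $\alpha$ is not tabular.

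It remains to make each symbol occur once, which we do by a standard abbreviation technique [7]. Write $\alpha$ in prenex negation normal form $\bar Q.\,\psi$. Let $\ell_j=\pm p^{(j)}(\bar t_j)$ be its predicate literals. The sign depends only on the symbol. Let $\psi'$ result from replacing each $\ell_j$ by $b_j=c$, and put

$$\hat\alpha=\bar Q.\,\exists\bar b.\ \psi'\wedge\bigwedge_p\forall\bar z.\Big(\bigvee_{j:\,p^{(j)}=p}(b_j=c\wedge\bar z=\bar t_j)\to\pm p(\bar z)\Big).$$

The added conjuncts say that $b_j=c$ implies $\ell_j$. As $\psi$ is monotone in its literals, $\hat\alpha$ is equivalent to $\alpha$. Each symbol occurs once in $\hat\alpha$, so evaluating a renaming on one trace amounts to evaluating $\hat\alpha$ on another.

Hence all renamings of $\hat\alpha$ are uniformly tabular if $\varphi$ has no finite model, and otherwise $\hat\alpha$ is not tabular. A set as in the statement would thus enumerate the sentences without a finite model. For the last claim, any decidable name-blind candidate misses a formula all of whose renamings are uniformly tabular. Adding those renamings gives a larger candidate. ∎

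**Proof of Theorem 4.** Let $L_M$ contain all negative literals and the positive literals whose entries lie in $[-M,M]$. Let $\mathcal F$ be the set of formulas $\alpha$ such that $\operatorname{Tab}_{L_M}(\alpha@i)$ is finite for all $M$, $\tau$ and $i$. This set is name-blind.

Lemma 6 remains valid when $g$ is the identity. The relevant literals of any $L_\sigma$ lie in some $L_M$, so formulas in $\mathcal F$ have finite tables. For unate $\alpha$, each $L_M$ agrees on the relevant literals with some $L_\sigma$, for any given $\tau$. As in Theorem 1(3), it follows that $\mathcal F$ is the largest set in question.

To decide $\mathcal F$, we define equivalences $\sim_n$ on pairs $(M,v)$. Two pairs are $\sim_0$-equivalent if the same atoms of $\alpha$ are true under their respective $L_M$ and $v$. They are $\sim_{n+1}$-equivalent if they are $\sim_n$-equivalent and, for every variable $y$ and every $\sim_n$-class $\kappa$, they have the same number of $a$ with $(M,v[y\mapsto a])\in\kappa$, capped at $k$.

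Each $\sim_n$ has finitely many classes, which are effectively definable in Presburger arithmetic. Since that theory is decidable, we can compute the classes, their inclusions and the capped numbers. The induction of Lemma 7 shows that $\operatorname{dfv}_{L_M}(\varphi,v)$ is constant on $\sim_n$-classes when $\varphi$ has quantifier depth at most $n$, and that (2) holds for these classes.

Run the automaton of §4, indexing the entries of a formula of quantifier depth $n$ by $\sim_n$-classes. This determines all pairs $(X,\kappa)$ with $X\in\operatorname{dfv}(\alpha@i,\kappa)$ for some $\tau$ and $i$. Then $\alpha\in\mathcal F$ iff, for each such pair and every $M$, the set $\{v|_X\mid(M,v)\in\kappa\}$ is bounded. This condition is a sentence of Presburger arithmetic. ∎

## 7 Conclusion

We determined the largest name-blind fragment of future-bounded MFOTL whose tables $\operatorname{Tab}_i$ are always finite. It strictly extends the fragment of [11], has a monitor, and expresses every tabular specification. A check that guarantees finiteness of these tables and accepts any further formula must exploit that some predicate occurs with both polarities.

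**Future work.** The next step is to formalise these results in Isabelle/HOL and integrate them into Verimon. Our checker is designed for exactness, and practical use would call for a symbolic version of it. Our exponent bounds the output only. It remains open to find equally precise bounds for the monitor's internal tables, and to treat aggregations and recursive definitions.

## Appendix: Formal Definition of the Earlier Fragment

We restate $\operatorname{ssfv}$ from [11] with named variables. It is proved there that all members of $\operatorname{ssfv}\alpha$ are subsets of $\operatorname{fv}\alpha$, and that $\operatorname{fv}\alpha\in\operatorname{ssfv}\alpha$ for safe $\alpha$. We use these facts to shorten the clauses. Write $\mathcal A=\operatorname{ssfv}\beta$ and $\mathcal B=\operatorname{ssfv}\gamma$. The first applicable clause gives the value, which is $\emptyset$ if none applies.

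- If $\alpha$ is a predicate atom, an equality with a constant on at least one side, or $\neg(t=t)$, the value is $\{\operatorname{fv}\alpha\}$.
- For $\neg\beta$ it is $\{\emptyset\}$ if $\mathcal A=\{\emptyset\}$.
- For $\beta\wedge\gamma$ with safe $\beta$ it is:
  - (a) $\mathcal A\uplus\mathcal B$, if $\gamma$ is safe;
  - (b) $\mathcal A\uplus\{\{x,y\}\}$, if $\gamma$ is $x=y$ and, for each $X\in\mathcal A$, exactly one of $x\in X$ and $y\in X$ holds;
  - (c) $\mathcal A$, if $\gamma$ is an equality, a negated equality or the negation of a safe formula, and $\operatorname{fv}\gamma\subseteq X$ for all $X\in\mathcal A$.
- For $\beta\vee\gamma$ with safe operands it is $\mathcal A\cup\mathcal B$, provided that one operand is closed, or that $\operatorname{fv}\beta=\operatorname{fv}\gamma=X$ and $\mathcal A,\mathcal B\subseteq\{\emptyset,X\}$.
- For $\exists y.\,\beta$ it is $\mathcal A\ominus y$. For $\mathsf Y_I\beta$ and $\mathsf X_I\beta$ it is $\mathcal A$.
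- For $\beta\,\mathsf S_I\,\gamma$ and $\beta\,\mathsf U_I\,\gamma$, and for $\beta\,\mathsf T_I\,\gamma$ and $\beta\,\mathsf R_I\,\gamma$ with $0\in I$, it is $\{\operatorname{fv}\gamma\}$, provided that $\mathcal B=\{\operatorname{fv}\gamma\}$, that $\operatorname{fv}\beta\subseteq\operatorname{fv}\gamma$, and that $\beta$ is safe or is the negation of a safe $\beta'$. For $\mathsf U$, the last alternative also requires $\operatorname{ssfv}\beta'=\{\operatorname{fv}\beta'\}$.
- For $\beta\,\mathsf T_I\,\gamma$ and $\beta\,\mathsf R_I\,\gamma$ with $0\notin I$ it is $\{\emptyset,X\}$ if $\mathcal A=\mathcal B=\{X\}$.
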